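# Beyond Isotropic Inputs: A Sharp Threshold for the Optimization Advantage of Scale Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The learnable scale vector of an RMSNorm layer changes how the following linear map is trained. Wang et al. (2026) proved that, for isotropic Gaussian inputs and a linear teacher, gradient flow with a scale vector has strictly lower loss than gradient flow without one at every positive time. We extend this comparison to every input distribution whose normalized second-moment matrix has a finite condition number $\kappa$, and to any number of outputs. *First*, we prove the advantage at all times once the teacher's columns exceed an explicit threshold. The threshold vanishes at $\kappa=1$, so the earlier theorem is a special case. *Second*, we quantify the advantage. For bounded $\kappa$ and large minimum column norm $m$, training is faster by a factor of order at least $m/\log^4m$, independently of both dimensions. This is optimal up to the logarithms. *Finally*, we construct matching counterexamples with Gaussian inputs. For bounded $\kappa$ and input dimension $d$, the column norm needed to guarantee the advantage throughout training is

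$$
\Theta\Big(\sqrt{\kappa-1}+(\kappa-1)^{5/3}\,d^{1/6}(\log d)^{-1/3}\Big).
$$

## 1 Introduction

RMSNorm (Zhang and Sennrich, 2019) multiplies a normalized input by a trainable vector $\gamma$. When a linear map follows, $\gamma$ can be merged into that map, so it matters only through the training dynamics. Wang et al. (2026, Theorem 2.2) established such an effect. In a teacher–student model with isotropic inputs, the entire loss curve with $\gamma$ lies below the loss curve without it.

Their proof uses isotropy to split training into independent problems, one per input channel. Correlated inputs couple the channels. The scale vector still increases the rate of descent at any given state, but the two models visit different states, and a faster step can lead to a state from which later progress is slower. The usual rate bounds do not settle the comparison: they allow the model with $\gamma$ to be $\kappa$ times slower.

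We compare the two coupled trajectories directly. **Our contributions** are the following.

- **Advantage for general inputs.** (Section 2.1) We prove strict improvement at all positive times for any nondegenerate input distribution, under two lower bounds on the teacher's size. Both bounds vanish for isotropic inputs. We assume no balance among the teacher's columns and no alignment with the input covariance.

- **Size of the advantage.** (Section 2.2) We prove a speed-up that is nearly linear in the smallest column norm and independent of the dimensions. The result covers multiple outputs, where the standard mirror-flow argument is unavailable.

- **Sharpness.** (Section 3) We show that the advantage can be lost late in training or during a short early window. These two examples match the two hypotheses. They determine the threshold up to absolute constants whenever $\kappa\le\max\{2,d^{1/22}\}$.

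## 2 Scale Vectors under Correlated Inputs

**Notations.** Let $\mathrm{Norm}(x)=\sqrt d\,x/\|x\|$, and let $\odot$ be the entrywise product. Matrices carry the Frobenius inner product and norm, except that $\|\cdot\|_{\rm op}$ is the operator norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

### 2.1 Advantage throughout Training

**Setting 2.1.** Let $d\ge2$ and $c\ge1$. Let $x\in\mathbb R^d\setminus\{0\}$ have any distribution for which

$$
\Sigma=\mathbb E\big[\mathrm{Norm}(x)\mathrm{Norm}(x)^\top\big]\succ0 .
$$

The teacher is $f_\star(x)=W_\star\mathrm{Norm}(x)$, where $W_\star=[w_1,\dots,w_d]\in\mathbb R^{c\times d}$ is nonzero.

We keep the students and training procedure of Wang et al. (2026):

$$
f(x)=W_f(\gamma\odot\mathrm{Norm}(x)),\qquad g(x)=W_g\,\mathrm{Norm}(x).
$$

They follow gradient flow on $\mathcal L_f=\frac12\mathbb E\|f-f_\star\|^2$ and $\mathcal L_g=\frac12\mathbb E\|g-f_\star\|^2$, starting from $W_f=W_g=0$ and $\gamma=\mathbf 1$. The setting includes empirical distributions. It also covers the excess loss for noisy or nonlinear square-integrable targets, with $W_\star$ the best linear predictor.

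Write $\lambda=\lambda_{\min}(\Sigma)$ and $\kappa=\lambda_{\max}(\Sigma)/\lambda$, and define

$$
m=\min_j\|w_j\|,\qquad M=\frac{\|W_\star\|}{\sqrt d},\qquad
\Psi(\kappa,d)=\frac{(\kappa-1)^{5/3}}{\kappa^{2/3}}\cdot\frac{d^{1/6}}{(\log d)^{1/3}} .
$$

Thus $M\ge m$ is the root-mean-square column norm.

**What preconditioning alone gives.** The scale vector induces a preconditioner whose eigenvalues are at least one. This yields $\mathcal L_f(t)\le e^{-2\lambda t}\mathcal L_f(0)\le\mathcal L_g(t/\kappa)$, which leaves the following question open when $\kappa>1$.

> *When does the scale vector improve the whole loss curve if the input channels are correlated?*

**Theorem 2.2 (Optimization advantage for general inputs).** *There is an absolute constant $C$ such that, in Setting 2.1, the conditions*

$$
m\ge C\kappa^4\sqrt{\kappa-1}\qquad\text{and}\qquad M\ge C\,\Psi(\kappa,d)\tag{1}
$$

*imply $\mathcal L_f(t)<\mathcal L_g(t)$ for all $t>0$.*

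At $\kappa=1$ both conditions hold for every teacher, and we recover Theorem 2.2 of Wang et al. (2026). The first condition is dimension-free. On its own, it already confines any failure to an explicit window.

**Theorem 2.3 (Location of reversals).** *In Setting 2.1, assume $\kappa>1$ and the first condition in (1). Put $\mu=\|W_\star\Sigma\|/(\lambda\sqrt d)\in[M,\kappa M]$. If $t>0$ and $\mathcal L_f(t)\ge\mathcal L_g(t)$, then*

$$
\left(\frac{\log\big(1+\mu/(\kappa-1)\big)}{(\kappa-1)\,\mu\sqrt d}\right)^{1/2}\ \lesssim\ \lambda t\ \lesssim\ \frac{(\kappa-1)^2}{\kappa\mu^2}.\tag{2}
$$

The second condition in (1) makes this window empty.

**Theoretical insight.** Both theorems are proved in Appendix B. Take $\lambda=1$ and $\kappa>1$ fixed. Early in training, the growth of $\gamma$ removes an extra fraction of order at least $\mu^2t^3$ of the loss. Moving along a different trajectory costs a fraction of order at most $t^2$. The gain therefore wins once $t\gg\mu^{-2}$.

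Before then, the cost can win only if some entry of $\gamma$ has become large. Correlations can feed a gradient of order $t\mu\sqrt d$ into a single channel, and $\gamma$ grows at most exponentially in the integrated gradient. This requires $t^2\mu\sqrt d\gtrsim\log\mu$. The two restrictions conflict when $\mu^3\log\mu\gg\sqrt d$, which explains the exponent $1/6$.

### 2.2 Size of the Advantage

An ordering of loss curves does not say how much training time is saved. The next result does.

**Theorem 2.4 (Dimension-free speed-up).** *There is an absolute constant $C$ with the following property. In Setting 2.1, suppose that $m\ge e$ and*

$$
\Gamma:=\frac{m}{C\kappa^4\log^4m}\ge1 .
$$

*Then $\mathcal L_f(t)\le e^{1-4\kappa\lambda\Gamma t}\mathcal L_f(0)$ for all $t\ge0$, and*

$$
\mathcal L_f(t)\le\mathcal L_g(\Gamma t)\qquad\text{for all }t\ge\frac1{2\kappa\lambda\Gamma}.
$$

The linear dependence on $m$ cannot be improved. If $\Sigma=I$ and all columns have norm $m$, then $\mathcal L_f(t)\ge\mathcal L_g(\sqrt{1+4m^2}\,t)$ for all $t$.

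**Key mechanism.** A column is accelerated only when it is far from the origin. With several outputs, a rotating gradient could keep a column near the origin even when its target is large. We show that this requires the gradient to vary quickly (Lemma B.1), and that quick variation forces the loss to decrease (Lemma B.2). The second statement is proved by a recursion over time scales, which removes any dependence on the dimensions or on the ratios of column norms.

> **Takeaway.** *For correlated inputs, a sufficiently large teacher gives the scale vector an advantage at every time, and the speed-up grows almost linearly with the teacher's size.*

## 3 Limits of the Advantage

### 3.1 Late and Early Reversals

Each condition in (1) excludes a failure that does occur.

**Theorem 3.1 (Reversals under Gaussian inputs).** *Fix $c\ge1$, $d\ge2$ and $\kappa>1$. Setting 2.1 has instances with centered Gaussian inputs and condition number $\kappa$ of each of the following kinds.*

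- ***(i)*** *For any prescribed $m\in\big(0,\frac12\sqrt{\kappa^2-1}\big)$, there are instances with arbitrarily large $M$ in which $\mathcal L_f(t)/\mathcal L_g(t)\to\infty$.*
- ***(ii)*** *There is an instance with $m\gtrsim\Psi(\kappa,d)$ in which $\mathcal L_f(t)>\mathcal L_g(t)$ for some $t>0$.*

**Key mechanism.** The constructions are in Appendix C. In (i), the teacher is a top eigenvector of $\Sigma$, so the baseline never excites a slow direction. Unequal entries of $\gamma$ move part of the error into such a direction. In (ii), one channel is correlated with the average of the others. Its scale grows quickly and fits a transient signal, which weakens the gradient on all remaining channels.

### 3.2 The Sharp Threshold

Let $m^\star(\kappa,c,d)$ be the supremum of $m$ over instances of Setting 2.1 with condition number $\kappa$ in which $\mathcal L_f(t)\ge\mathcal L_g(t)$ for some $t>0$. We take $\sup\emptyset=0$.

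**Corollary 3.2 (Threshold for the advantage).** *For all $\kappa\ge1$, $c\ge1$ and $d\ge2$,*

$$
\sqrt{\kappa^2-1}+\Psi(\kappa,d)\ \lesssim\ m^\star(\kappa,c,d)\ \lesssim\ \kappa^4\sqrt{\kappa-1}+\Psi(\kappa,d).
$$

*The two bounds agree up to absolute constants if $\kappa\le\max\{2,d^{1/22}\}$. On any range $\kappa\le\kappa_0$, they agree up to a constant depending only on $\kappa_0$.*

**Two consequences.** If the teacher's entries have magnitude at least one, then $m\ge\sqrt c$. For fixed $\kappa$, an output width of order $d^{1/3}/(\log d)^{2/3}$ therefore guarantees the advantage, and square layers qualify for large $d$. If we know only that $m\ge1$, then the largest deviation from isotropy that can always be tolerated is $\kappa-1\asymp d^{-1/10}(\log d)^{1/5}$.

## 4 Conclusion

We extended the all-time advantage of scale vectors from isotropic Gaussian inputs to general inputs, identified the teacher size that the extension requires, and proved a nearly optimal speed-up. The threshold is a worst case over inputs with a given condition number, and particular covariances can need less. When $\kappa$ is large relative to $d$, our bounds on its dimension-free term differ by a factor of order $\kappa^{7/2}$. Like the theorem they extend, our results compare gradient flows from zero weights on a common time scale. They do not address discrete optimizers with separately tuned learning rates.

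# Appendix

## A Related Works

**Scale vectors.** The closest work is Wang et al. (2026). We take from it the model, the comparison of loss curves, and the preconditioned dynamics (3) below. Their channel-by-channel argument also applies to diagonal $\Sigma$. Velikanov et al. (2026) and Hägele et al. (2026) study learnable row and column gains in language-model training. *In contrast*, we prove a comparison for coupled channels and determine when it can fail.

**Acceleration by overparameterization.** Arora et al. (2018) interpreted depth as a preconditioner. Conserved layer imbalances (Du et al., 2018) give convergence rates for linear networks (Tarmoun et al., 2021; Min et al., 2021). Zhang and Peyré (2026) obtain such rates for smooth Polyak–Łojasiewicz losses, and Al Mamun et al. (2026) show that an imbalance bound is exact in the worst case. Watanabe et al. (2026) derive depth-dependent scaling exponents for fully connected scalar-output networks on power-law tasks. *In contrast*, we compare against the actual loss of the unfactored model on the same instance at every time.

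**Mirror flows.** For $c=1$, the model is a diagonal linear network. Its dynamics are a mirror flow for the hyperbolic entropy (Ghai et al., 2020; Woodworth et al., 2020), so rates like that of Theorem 2.4 can also be obtained from a Bregman divergence. Poon and Peyré (2022) note that their mirror analysis does not extend to groups, and Li et al. (2023) rule out a mirror description for a closely related grouped model. The coordinate in Lemma B.1 is a truncated vector version of the hyperbolic mirror coordinate. *In contrast* to the scalar case, its derivative is not the negative gradient, and Lemma B.2 controls the resulting error.

## B Proofs in Section 2

**Proof Notations.** Dividing both losses by $\lambda$ and rescaling time, we may take $\lambda=1$. The Hessian with respect to the effective weight is then a self-adjoint operator $H$ on $\mathbb R^{c\times d}$ with $I\preceq H\preceq\kappa I$. Put $\|y\|_H^2=\langle y,Hy\rangle$ and $\delta=\kappa-1$. Let

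$$
u=W_f,\qquad a=u\operatorname{diag}(\gamma),\qquad r=W_\star-a,\qquad p=Hr .
$$

A subscript $j$ denotes a column, and $|\cdot|$ is the Euclidean norm of a column.

Gradient flow reads $\dot u_j=\gamma_jp_j$ and $\dot\gamma_j=\langle u_j,p_j\rangle$. It conserves $\gamma_j^2-|u_j|^2=1$, so $\gamma_j\ge1$ and

$$
\dot a_j=(I+Q_j)p_j,\qquad Q_j=|u_j|^2I+u_ju_j^\top,\qquad \|I+Q_j\|_{\rm op}=\sqrt{1+4|a_j|^2}.\tag{3}
$$

Set $D_j=\langle p_j,Q_jp_j\rangle=|u_j|^2|p_j|^2+\dot\gamma_j^2$ and $D=\sum_jD_j$. Then

$$
-\dot{\mathcal L}_f=\|p\|^2+D,\qquad \|p\|^2\ge2\mathcal L_f,\qquad \mathcal L_g(t)\ge e^{-2\kappa t}\mathcal L_f(0).\tag{4}
$$

Hence $a,u,\gamma$ stay bounded, the flow exists for all time, and $r\to0$. Since $r$ solves a homogeneous linear equation, it never vanishes.

For a time interval $J$, let $v_j$ be the mean of $p_j$ on $J$, and define

$$
S_j(J)=\int_J|p_j|^2,\qquad N_j(J)=\int_JD_j,\qquad E_j=S_j+N_j,\qquad V_j(J)=\int_J|p_j-v_j|^2 .
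$$

Omitting $j$ means summing over columns. Thus $E(J)>0$ is the decrease of $\mathcal L_f$ on $J$, and $N(J)$ is the part contributed by $Q$.

### B.1 Estimates on an arbitrary time interval

**Lemma B.1 (A steady gradient activates the scale).** *Let $J$ have length $\tau>0$, let $\sigma>0$, and put $\Lambda=8\sigma/\tau$. For each $j$,*

$$
S_j(J)\le\frac{16\sigma^2}{\tau}+2(1+\sigma)V_j(J)+\frac{2N_j(J)}{\sinh^2\sigma},\tag{5}
$$

$$
\int_J\big(|p_j|^2-\Lambda^2\big)_+\le4(1+\sigma)V_j(J)+\frac{4N_j(J)}{\sinh^2\sigma}.\tag{6}
$$

*Proof.* Let $\varphi=\operatorname{arcsinh}|u_j|$, $n=u_j/|u_j|$ and $\theta=\min\{\varphi,\sigma\}\,n$, with $\theta=0$ when $u_j=0$. This is a Lipschitz function of $u_j$, and $|\theta|\le\sigma$. Away from $u_j=0$ we have $\dot\varphi=\langle n,p_j\rangle$ and $\dot n=\coth\varphi\,(I-nn^\top)p_j$. So $\dot\theta=Kp_j$ almost everywhere, where

$$
K=\mathbf 1_{\{\varphi<\sigma\}}\,nn^\top+\min\{\varphi,\sigma\}\coth\varphi\,(I-nn^\top),
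$$

and $K=I$ when $u_j=0$. Since $1\le s\coth s\le1+s$, we have $0\preceq K\preceq(1+\sigma)I$, and $K\succeq I$ on $\{\varphi<\sigma\}$. Expanding $\langle p_j-v_j,K(p_j-v_j)\rangle$ gives

$$
\langle p_j,Kp_j\rangle\le2\langle v_j,\dot\theta\rangle+(1+\sigma)|p_j-v_j|^2 .
$$

On $\{\varphi\ge\sigma\}$ we have $|p_j|^2\le D_j/\sinh^2\sigma$. Integrating these bounds,

$$
S_j\le4\sigma|v_j|+(1+\sigma)V_j+N_j/\sinh^2\sigma .
$$

Now $4\sigma|v_j|\le\frac12\tau|v_j|^2+8\sigma^2/\tau$ and $\tau|v_j|^2\le S_j$, which proves (5).

If $|v_j|^2\le\Lambda^2/2$, then $(|p_j|^2-\Lambda^2)_+\le2|p_j-v_j|^2$, and (6) follows. Otherwise $S_j\ge32\sigma^2/\tau$. The first term on the right of (5) is then at most $S_j/2$, and (6) follows again. ∎

**Lemma B.2 (Gradient variation forces descent).** *There is an absolute constant $C_1$ such that every interval $J$ of length $\tau\in(0,1]$ satisfies*

$$
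V(J)\le C_1\kappa^3\,\tau\log^2(e\kappa/\tau)\,E(J).
$$

*Proof.* *Step I: reduction to columns.* For $s,t\in J$, put $x=a(t)-a(s)$ and $y=p(s)-p(t)=Hx$. For any set $T$ of columns,

$$
\|x\|_H^2=\langle x,y\rangle\le\|x_T\|\|y\|+\|x\|\|y_{T^c}\|\le\|x\|_H\big(\sqrt\kappa\,\|x_T\|+\|y_{T^c}\|\big).
$$

Using $\|y\|^2\le\kappa\|x\|_H^2$ and optimizing over $T$,

$$
\|y\|^2\le2\kappa\sum_j\min\{\kappa|x_j|^2,|y_j|^2\}.\tag{7}
$$

*Step II: one column.* Fix $\Lambda\ge1$, and let $Y_j=(|p_j|^2-\Lambda^2)_++D_j/\Lambda$. We claim that

$$
\min\{\kappa|x_j|^2,|y_j|^2\}\le2Y_j(s)+2Y_j(t)+9\kappa\Lambda\tau E_j(J).\tag{8}
$$

If $|u_j|^2\ge\Lambda$ at both times, then $|p_j|^2\le D_j/\Lambda$ at both times, and (8) holds.

Otherwise $|a_j|\le1+|u_j|^2\le2\Lambda$ at one of the two times. Follow $a_j$ from that time toward the other until its displacement first equals $\ell=\min\{|x_j|,2\Lambda\}$. Along this piece $|a_j|\le4\Lambda$, so (3) gives $|\dot a_j|^2\le9\Lambda(|p_j|^2+D_j)$. By Cauchy–Schwarz, $\ell^2\le9\Lambda\tau E_j(J)$. Since $|y_j|^2\le4\Lambda^2+2Y_j(s)+2Y_j(t)$, the left side of (8) is at most $\kappa\ell^2+2Y_j(s)+2Y_j(t)$. This proves the claim.

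Insert (7) and (8) into $V(J)=\frac1{2\tau}\iint_{J\times J}\|p(s)-p(t)\|^2$ to obtain

$$
V(J)\le4\kappa\sum_j\int_JY_j+9\kappa^2\Lambda\tau^2E(J).\tag{9}
$$

*Step III: recursion over time scales.* Write $\sigma=\sigma(\tau)=\log(e\kappa/\tau)\ge1$, so that $\sinh\sigma\ge\kappa/\tau$. Split $J$ into $B=\lceil b\kappa\sigma\rceil$ equal intervals $J_i$, where $b=10^5$. Take $\Lambda=8\sigma B/\tau$ in (9), and apply (6) on each $J_i$. This gives

$$
\begin{aligned}
V(J)&\le32\kappa\sigma\sum_iV(J_i)+\Big(\frac{16\kappa}{\sinh^2\sigma}+\frac{4\kappa}{\Lambda}+72\kappa^2\sigma B\tau\Big)E(J)\\
&\le32\kappa\sigma\sum_iV(J_i)+178\,b\,\kappa^3\sigma^2\tau E(J).
\end{aligned}
$$

Let $R$ be the supremum of $V(J)/\big(|J|\,\sigma(|J|)^2E(J)\big)$ over intervals of length at most one. It is finite. Indeed, boundedness of $a$ gives $\|\dot p\|^2\le C'(\|p\|^2+D)$ for some trajectory-dependent $C'$, and hence $V(J)\le C'|J|^2E(J)$.

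We have $\sum_iE(J_i)=E(J)$ and $\sigma(\tau/B)=\sigma+\log B\le(3+\log(2b))\sigma$. Therefore

$$
R\le\frac{32(3+\log(2b))^2}{b}R+178\,b\kappa^3\le\frac R2+178\,b\kappa^3 .
$$

The lemma follows with $C_1=356\,b$. ∎

**Lemma B.3 (Extra descent on every interval).** *Let $0<m_0\le m$, and let $J$ have length $\tau\in(0,1]$. Put*

$$
\sigma=m_0\tau/32,\qquad \varepsilon=C_1(1+\sigma)\kappa^3\tau\log^2(e\kappa/\tau).
$$

*If $\varepsilon\le1/16$, then*

$$
S(J)\le\Big(8\varepsilon+\frac8{\sinh^2\sigma}+\frac{16}{m_0}+\frac{16}{m_0^2}\Big)N(J).
$$

*Proof.* Here $\Lambda=8\sigma/\tau=m_0/4$. If $|a_j|\le m_0/2$, then $|r_j|\ge2\Lambda$, so

$$
|p_j|^2\le(|p_j|^2-\Lambda^2)_++|r_j|^2/4 .
$$

Otherwise $|u_j|^2+|u_j|^4=|a_j|^2\ge m_0^2/4$, so $|p_j|^2\le8(m_0^{-1}+m_0^{-2})D_j$. Sum over $j$ and integrate. Using $\|r\|\le\|p\|$, (6) and Lemma B.2, we get

$$
\tfrac34S\le4\varepsilon(S+N)+4N/\sinh^2\sigma+8(m_0^{-1}+m_0^{-2})N .
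$$

Since $4\varepsilon\le1/4$, the claim follows. ∎

### B.2 The early phase

Let $G=\|p(0)\|$, so that $\mu=G/\sqrt d$.

**Lemma B.4 (Early reversals).** *There is an absolute constant $\varepsilon_0\in(0,1/8]$ with the following property. If $\kappa>1$, $0<t\le\varepsilon_0/\kappa$ and $\mathcal L_f(t)\ge\mathcal L_g(t)$, then (2) holds. No condition on $m$ is needed.*

*Proof.* We work on $J=[0,t]$. The baseline has negative gradient $\bar p(s)=e^{-sH}p(0)$, with $\|\bar p\|\le G$. Define

$$
\xi=a-W_g,\qquad\Delta=\mathcal L_g-\mathcal L_f,\qquad\Delta_*=\max_J\Delta\ge0,\qquad X^2=\int_J\|\xi\|_H^2,\qquad\beta=\frac\delta{\sqrt\kappa}.
$$

Then $p=\bar p-H\xi$ and $\|(H-I)\xi\|\le\beta\|\xi\|_H$. Expanding the quadratic loss and using (4),

$$
\Delta=\langle\bar p,\xi\rangle-\tfrac12\|\xi\|_H^2=\langle p,\xi\rangle+\tfrac12\|\xi\|_H^2,\tag{10}
$$

$$
\dot\Delta+2\Delta=D-\langle(H-I)\xi,\,p+\bar p\rangle.\tag{11}
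$$

Put $z(s)=\int_0^sp$ and $b=a-z$. By (3),

$$
b_j(s)=\int_0^sQ_jp_j,\qquad \xi(s)=b(s)-\int_0^sH\xi.\tag{12}
$$

*Step I: consequences of a reversal.* The assumption $\Delta(t)\le0$ gives $S\le E\le\int_J\|\bar p\|^2\le tG^2$. Hence

$$
\int_J|\langle(H-I)\xi,p+\bar p\rangle|\le2\beta G\sqrt t\,X .
$$

Integrate (11) with the factor $e^{2s}$, first up to $t$ and then up to an arbitrary time in $J$. This yields

$$
N+\Delta_*\lesssim\beta G\sqrt t\,X.\tag{13}
$$

*Step II: the trajectories are close.* By (10) and (12),

$$
\tfrac12X^2=\int_J\Delta-\int_J\langle p,b\rangle+\iint_{0\le s'\le s\le t}\langle p(s),H\xi(s')\rangle.\tag{14}
$$

For the second term, $\langle p_j,a_j\rangle=\langle\dot u_j,u_j\rangle$ gives

$$
-\int_J\langle p_j,b_j\rangle=\tfrac12\big(|z_j(t)|^2-|u_j(t)|^2\big).
$$

Differentiating $u_j/\gamma_j$ shows that

$$
z_j(t)=\frac{u_j(t)}{\gamma_j(t)}+\int_J\frac{u_j\dot\gamma_j}{\gamma_j^2}.
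$$

Let $\ell=\int_J|\dot\gamma_j|$ and $\omega=\max_J|u_j|/\gamma_j$. The last integral has norm at most $\omega\ell$. Moreover, $\omega^2=\max_J(1-\gamma_j^{-2})\le\min\{1,2\ell\}$ and $\ell^2\le tN_j$. Thus

$$
|z_j(t)|^2-|u_j(t)|^2\le2\omega^2\ell+\omega^2\ell^2\le5tN_j ,
$$

and the second term of (14) is at most $\frac52tN$.

In the third term, substitute $p(s)=\bar p(s)-H\xi(s)$. The contribution of $-H\xi(s)$ is $-\frac12\|\int_JH\xi\|^2\le0$. For $h=s-s'\ge0$, the function $x\mapsto xe^{-hx}$ is 1-Lipschitz on $[0,\infty)$. Therefore $\|(He^{-hH}-e^{-h}I)\xi\|\le\|(H-I)\xi\|$, and (10) gives

$$
\begin{aligned}
\langle\bar p(s),H\xi(s')\rangle&\le e^{-h}\langle\bar p(s'),\xi(s')\rangle+\beta G\|\xi(s')\|_H\\
&\le\Delta_*+\tfrac12\|\xi(s')\|_H^2+\beta G\|\xi(s')\|_H .
\end{aligned}
$$

Altogether,

$$
\tfrac12(1-t)X^2\le(t+t^2)\Delta_*+\tfrac52tN+\beta Gt^{3/2}X .
$$

Combining this with (13) and $t\le1/8$,

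$$
X\lesssim\beta Gt^{3/2},\qquad N\lesssim\beta^2G^2t^2.\tag{15}
$$

*Step III: the upper end of the window.* By (15) and $\|\bar p(s)-p(0)\|\le\kappa sG$,

$$
\int_J\|p-p(0)\|^2\le2\kappa X^2+2\kappa^2G^2t^3\lesssim\varepsilon_0^2\,tG^2 .
$$

Choose $\varepsilon_0$ so that the left side is at most $tG^2/64$. Then $V\le tG^2/64$ and $S\ge\frac34tG^2$. Sum (5) over $j$ with $\sigma=\min\{1,t\mu/8\}$. The first two terms on the right contribute at most $tG^2/4$ and $tG^2/16$, so $N\gtrsim\sigma^2tG^2$.

By (15), $\sigma^2\lesssim\beta^2t\le\varepsilon_0$. For small enough $\varepsilon_0$, this forces $\sigma=t\mu/8$. Hence

$$
N\gtrsim\mu^2G^2t^3,\qquad t\lesssim\beta^2/\mu^2.\tag{16}
$$

The second inequality is the upper bound in (2).

*Step IV: the lower end of the window.* Put $\eta=\delta tG$. Then (15) and (16) give

$$
N\lesssim\frac{\eta^2}\kappa,\qquad \sqrt{tN}\lesssim\frac{\delta}{\mu}\cdot\frac N\eta.\tag{17}
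$$

Let $t'\in(0,t]$ be maximal such that $\|H\xi\|\le\eta$ on $[0,t']$. Since $\|\bar p(s)-e^{-s}p(0)\|\le\delta sG$, we have $\|p(s)-e^{-s}p(0)\|\le2\eta$ on $[0,t']$. Fix $k\ge8$, and consider two classes of columns on this interval.

- If $|p_j(0)|\ge k\eta$, then $|p_j|\ge k\eta/4$. Hence $|Q_jp_j|\le2D_j/|p_j|\le8D_j/(k\eta)$.
- Otherwise $|p_j|\le2k\eta$. Since $\operatorname{arcsinh}|u_j|$ grows at rate at most $|p_j|$, we have $|u_j|\le U:=\sinh(2k\eta t)$. Hence $|Q_jp_j|^2\le2U^2D_j$.

It follows that $\|b\|\le8N/(k\eta)+U\sqrt{2tN}$ on $[0,t']$. By (12) and $\kappa t\le1/2$, we also have $\max_{[0,t']}\|\xi\|\le2\max_{[0,t']}\|b\|$. With $\zeta=1/k+U\delta/\mu$, (17) now yields

$$
\max_{[0,t']}\|\xi\|\lesssim\zeta N/\eta,\qquad\max_{[0,t']}\|H\xi\|\lesssim\zeta\eta ,
$$

where the constants do not depend on $k$.

Suppose $\zeta\le\zeta_0$, for a sufficiently small absolute constant $\zeta_0\le1/4$. The second bound and maximality then force $t'=t$. The first bound and (13) give

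$$
N\lesssim\beta\sqrt\kappa\,Gt\max_J\|\xi\|=\eta\max_J\|\xi\|\lesssim\zeta_0N .
$$

For small $\zeta_0$ this contradicts $N>0$, which holds by (16). Thus $\zeta>\zeta_0$.

Taking $k=2/\zeta_0$, we obtain $\sinh(2k\eta t)\ge\zeta_0\mu/(2\delta)$. By concavity of $\operatorname{arcsinh}$ on $[0,\infty)$,

$$
\delta\mu\sqrt d\,t^2=\eta t\gtrsim\operatorname{arcsinh}(\mu/\delta)\ge\log(1+\mu/\delta).
$$

This is the lower bound in (2). ∎

### B.3 Proofs in Section 2.1

*Proof of Theorem 2.3.* By Lemma B.4, it suffices to exclude reversals at times $t\ge\varepsilon_0/\kappa$.

*Step I: choice of interval length.* In Lemma B.3, take

$$
m_0=C\kappa^4\sqrt\delta,\qquad\sigma=\operatorname{arcsinh}(16\sqrt\delta)\asymp\sqrt{\delta/\kappa}\,\log(e\kappa),\qquad\tau=\frac{32\sigma}{m_0}\asymp\frac{\log(e\kappa)}{C\kappa^{9/2}} .
$$

The implied constants here do not depend on $C$. For large $C$ we have $\tau\le\varepsilon_0/\kappa$, and

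$$
\varepsilon\lesssim\frac{\log^2(eC)}{C}\cdot\frac{\log^4(e\kappa)}{\kappa^{3/2}}\lesssim\frac{\log^2(eC)}{C\kappa},\qquad\frac8{\sinh^2\sigma}=\frac1{32\delta},\qquad\frac1{m_0}+\frac1{m_0^2}\le\frac2{C\delta}.
$$

So, for a large absolute $C$, every interval $J$ of length $\tau$ satisfies $N(J)\ge4\delta S(J)$.

*Step II: decay on each interval.* We claim that

$$
\log\frac{\mathcal L_f(s)}{\mathcal L_f(s+\tau)}\ge(2+4\delta)\tau\qquad\text{for all }s\ge0 .
$$

The right side is at most $4\kappa\tau\le1/2<\log2$, so the claim holds if the loss halves on $J=[s,s+\tau]$. If it does not, then $S(J)\ge2\int_J\mathcal L_f\ge\tau\mathcal L_f(s)$. By (4), the left side is then at least $2\tau+N(J)/\mathcal L_f(s)\ge(2+4\delta)\tau$.

*Step III: comparison.* For $t\ge\tau$ we have $\tau\lfloor t/\tau\rfloor>t/2$. Apply Step II to the complete intervals, and (4) to the remainder:

$$
\mathcal L_f(t)\le e^{-2t-4\delta\tau\lfloor t/\tau\rfloor}\mathcal L_f(0)<e^{-2\kappa t}\mathcal L_f(0)\le\mathcal L_g(t).\qquad∎
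$$

*Proof of Theorem 2.2.* If $\kappa=1$, identity (11) reads $\dot\Delta+2\Delta=D\ge0$ at all times. Also $D>0$ for small positive times, because $u(t)=tW_\star+o(t)$ and $p(t)=W_\star+o(1)$. Hence $\Delta(t)>0$ for all $t>0$.

Let $\kappa>1$, and suppose that a reversal occurs. Comparing the two ends of (2) and using $\mu\ge M$,

$$
M^3\log(1+M/\delta)\lesssim\delta^5\kappa^{-2}\sqrt d=\Psi^3\log d.\tag{18}
$$

For $C\ge1$, the two conditions in (1) imply, respectively,

$$
(M/\delta)^4\ge(\kappa/\delta)^2,\qquad(M/\delta)^3\ge(\delta/\kappa)^2\sqrt d/\log d .
$$

Multiplying gives $(M/\delta)^7\ge\sqrt d/\log d$, so $\log(1+M/\delta)\gtrsim\log d$. Now (18) gives $M\lesssim\Psi$. This contradicts (1) when $C$ is large. ∎

### B.4 Proofs in Section 2.2

*Proof of Theorem 2.4.* The hypotheses imply $m\ge C\kappa^4$. Apply Lemma B.3 with $m_0=m$, $\sigma=\log m$ and $\tau=32(\log m)/m$, which is at most one for large $C$. Each of $\varepsilon$, $\sinh^{-2}\sigma$, $m^{-1}$ and $m^{-2}$ is

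$$
O\big(\kappa^3(\log m)^4/m\big)=O\big(1/(C\kappa\Gamma)\big).
$$

For large $C$, every interval of length $\tau$ therefore satisfies $S\le N/(2\kappa\Gamma)$. Sum this over consecutive intervals starting at $t$, and use (4):

$$
F(t):=\int_t^\infty\mathcal L_f\le\mathcal L_f(t)/\alpha,\qquad\alpha=4\kappa\Gamma .
$$

Thus $\dot F\le-\alpha F$, and $\alpha F(t)\le e^{-\alpha t}\mathcal L_f(0)$. Monotonicity of the loss gives $\mathcal L_f(t+1/\alpha)\le\alpha F(t)$. Hence $\mathcal L_f(t)\le e^{1-\alpha t}\mathcal L_f(0)$ for $t\ge1/\alpha$, and the bound is immediate for smaller $t$. For $t\ge2/\alpha$, its right side is at most $e^{-2\kappa\Gamma t}\mathcal L_f(0)\le\mathcal L_g(\Gamma t)$. ∎

For the optimality statement after the theorem, let $H=I$ and $|w_j|=m$ for all $j$. Each $a_j$ then stays on the segment from $0$ to $w_j$. By (3), $-\dot{\mathcal L}_f\le2\sqrt{1+4m^2}\,\mathcal L_f$, while $\mathcal L_g(t)=e^{-2t}\mathcal L_f(0)$.

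## C Proofs in Section 3

**Proof Notations.** We place the teacher in the first row of $W_\star$. The other rows of both students then stay zero, so it suffices to treat $c=1$. In this case (3) becomes $\dot a_j=\sqrt{1+4a_j^2}\,p_j$.

Let $n=d-1$ and $v=(0,1,\dots,1)/\sqrt n$. Both examples are symmetric in the last $n$ coordinates, so their trajectories stay in the plane spanned by $e_1$ and $v$.

The next lemma lets us prescribe $\Sigma$ freely. Its proof is the convexity argument familiar from radial isotropic position (Barthe, 1998).

**Lemma C.1 (Gaussian realization).** *Every $\Sigma\succ0$ with trace $d$ equals $\mathbb E[\mathrm{Norm}(x)\mathrm{Norm}(x)^\top]$ for some centered Gaussian $x$.*

*Proof.* By rotation, assume $\Sigma=d\operatorname{diag}(\pi)$, where $\pi_i>0$ and $\sum_i\pi_i=1$. For independent standard normal variables $Z_i$, let

$$
\Phi(\theta)=\mathbb E\log\sum_ie^{\theta_i}Z_i^2-\sum_i\pi_i\theta_i .
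$$

This differentiable function is unchanged by adding a constant to all $\theta_i$. It also satisfies

$$
\Phi(\theta)\ge\mathbb E\log Z_1^2+\big(\min_i\pi_i\big)\big(\max_i\theta_i-\min_i\theta_i\big).
$$

It therefore has a minimizer. At the minimizer, $x_i=e^{\theta_i/2}Z_i$ satisfies $\mathbb E[x_i^2/\|x\|^2]=\pi_i$. The off-diagonal moments vanish by sign symmetry. ∎

### C.1 Proofs in Section 3.1

*Proof of Claim (i) in Theorem 3.1.* Take $w=(w_1,m,\dots,m)$ with $w_1>m$, and let $H=I+\delta ww^\top/\|w\|^2$. Realize $\Sigma=dH/\operatorname{Tr}H$ by Lemma C.1, and normalize time as in Appendix B. Since $Hw=\kappa w$, we have $\mathcal L_g(t)=e^{-2\kappa t}\mathcal L_g(0)$.

Put $\pi_1=w_1^2/\|w\|^2$ and $\pi_2=1-\pi_1$. Because $\sqrt{1+4m^2}<\kappa$, every sufficiently large $w_1$ satisfies

$$
\sqrt{1+4m^2}\,(1+\delta\pi_2)<\kappa.\tag{19}
$$

*Step I: a positive solution.* Let $q_j=\sqrt{1+4a_j^2}$, and define

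$$
h=\frac{p_2}{m},\qquad y=\frac{p_2}m-\frac{p_1}{w_1}=\frac{a_1}{w_1}-\frac{a_2}m .
$$

On the invariant plane, $(y,h)$ is a fixed invertible linear function of $r$. It starts at $(0,\kappa)$ and satisfies

$$
\dot y=-q_1y+(q_1-q_2)h,\qquad\dot h=\delta\pi_1q_1y-(q_2+\delta\pi_1q_1+\delta\pi_2q_2)h.\tag{20}
$$

Since $\dot a(0)=\kappa w$, we have $a_1>a_2>0$ for small $t>0$. As long as this holds, the off-diagonal coefficients in (20) are positive, so $y,h>0$. Then $a_2$ increases and $a_1\ge(w_1/m)a_2$. Thus $a_1>a_2>0$ and $y,h>0$ persist for all $t>0$.

*Step II: its decay rate.* As $a\to w$, the coefficient matrix of (20) converges to a matrix with positive off-diagonal entries. By the Perron–Frobenius theorem, the largest eigenvalue $-\nu$ of this limit has a left eigenvector $(\ell_1,\ell_2)$ with positive entries. Since $y,h>0$, the quantity $\chi=\ell_1y+\ell_2h$ satisfies $\dot\chi=-(\nu+o(1))\chi$. Consequently, $\mathcal L_f(t)\ge e^{-(2\nu+o(1))t}$.

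The limiting matrix is similar to the restriction of $-P^{1/2}HP^{1/2}$ to the plane, where $P=\operatorname{diag}\big(\sqrt{1+4w_j^2}\big)$. The Rayleigh quotient of $P^{1/2}HP^{1/2}$ at $v$ is the left side of (19). Hence $\nu<\kappa$, and $\mathcal L_f/\mathcal L_g\to\infty$. ∎

*Proof of Claim (ii) in Theorem 3.1.* Let $\varepsilon>0$ be a small absolute constant, and put

$$
\rho=\frac{\kappa-1}{\kappa+1},\qquad\nu=\Big(\frac{\varepsilon^2\rho^5\sqrt n}{20\log d}\Big)^{1/3},\qquad m_0=\frac\nu{1-\rho^2}.
$$

Since $\rho\asymp\delta/\kappa$ and $(1-\rho^2)^{-1}\asymp\kappa$, we have $m_0\asymp\varepsilon^{2/3}\Psi$. It suffices to find a reversal with $m\ge m_0$.

If $\nu<\rho$, then $m_0<(\kappa^2-1)/(4\kappa)<\frac12\sqrt{\kappa^2-1}$, and Claim (i) applies. Assume from now on that $\nu\ge\rho$. This implies $\rho\sqrt n\ge2$.

*Step I: the instance.* We use unnormalized time. Take

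$$
\Sigma=I+\rho(e_1v^\top+ve_1^\top),\qquad G=\nu\sqrt n,\qquad T=\varepsilon\rho^2/\nu^2\le\varepsilon .
$$

The matrix $\Sigma$ has trace $d$ and condition number $\kappa$, so Lemma C.1 applies. In the basis $(e_1,v)$, choose the teacher $w$ by

$$
p(0)=\Sigma w=e^{T\Sigma}(0,G)=Ge^T(\sinh\rho T,\ \cosh\rho T).
$$

Inverting $\Sigma$ gives

$$
|w_1|\ge\frac{\rho G(1-T)}{1-\rho^2}\ge m_0,\qquad w_j\ge\frac{G}{\sqrt n\,(1-\rho^2)}=m_0\quad(j\ge2).
$$

Write the two students as $a=(x,y)$ and $W_g=(\bar x,\bar y)$. The baseline's negative gradient at time $T$ is $(0,G)$. By convexity of the loss in the effective weight,

$$
\mathcal L_f(T)-\mathcal L_g(T)\ge G\big(\bar y(T)-y(T)\big).\tag{21}
$$

*Step II: bounds on the trajectory.* The dynamics are

$$
\dot x=\sqrt{1+4x^2}\,p_x,\qquad p_x=p_x(0)-x-\rho y,
$$

$$
\dot y=\sqrt{1+4y^2/n}\,p_y,\qquad p_y=p_y(0)-\rho x-y .
$$

As long as $s\le T$ and $|x|,|y|\le2GT$, we have $p_y=G(1+O(\varepsilon))$ and $y^2/n\le4\varepsilon\rho^2T$. Hence $y(s)=Gs(1+O(\varepsilon))$, and

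$$
p_x(s)=\rho G(T-s)-x(s)+O(\varepsilon\rho GT).\tag{22}
$$

Since $\dot x$ has the sign of $p_x$, it follows that

$$
-O(\varepsilon)\rho GT\le x\le(1+O(\varepsilon))\rho GT .
$$

For small $\varepsilon$, these estimates keep $|x|$ and $|y|$ strictly below $2GT$. They therefore hold on all of $[0,T]$.

*Step III: the first channel grows quickly.* By (22), whenever $s\le T/2$ and $x\le\rho GT/4$,

$$
\frac{\mathrm d}{\mathrm ds}\,\tfrac12\operatorname{arcsinh}(2x)=p_x\ge\frac{\rho GT}5 .
$$

Our choice of $\nu$ gives $\rho GT^2=20\log d$. Also $\rho GT=\varepsilon\rho^3\sqrt n/\nu\le\sqrt d$. Thus

$$
\tfrac12\operatorname{arcsinh}(\rho GT/2)\le\log d=\frac T4\cdot\frac{\rho GT}5 .
$$

So $x$ reaches $\rho GT/4$ by time $T/4$, and it cannot fall below this level before time $T/2$. Together with the lower bound on $x$ from Step II, this gives

$$
\int_0^Te^{s-T}x(s)\,\mathrm ds\ge\big(\tfrac1{16}-O(\varepsilon)\big)\rho GT^2 .
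$$

*Step IV: the other channels fall behind.* On $[0,T]$ we have $\dot{\bar x}=Ge^{T-s}\sinh(\rho(T-s))$, so $\bar x=O(\varepsilon\rho GT)$. By Step II, $(\sqrt{1+4y^2/n}-1)p_y=O(\varepsilon\rho^2GT)$. Subtracting the equation for $y$ from that for $\bar y$,

$$
\frac{\mathrm d}{\mathrm ds}(\bar y-y)=-(\bar y-y)+\rho x+O(\varepsilon\rho^2GT).
$$

Step III now gives $\bar y(T)-y(T)\ge(\frac1{16}-O(\varepsilon))\rho^2GT^2$, which is positive for small $\varepsilon$. By (21), $\mathcal L_f(T)>\mathcal L_g(T)$. ∎

### C.2 Proofs in Section 3.2

*Proof of Corollary 3.2.* The upper bound follows from Theorem 2.2 and $M\ge m$. The lower bound follows from Theorem 3.1, and is trivial at $\kappa=1$. The ratio of the two bounds is at most $\kappa^{7/2}$, which settles every bounded range of $\kappa$. If $2\le\kappa\le d^{1/22}$, then

$$
\Psi\asymp\frac{\kappa\,d^{1/6}}{(\log d)^{1/3}}\gtrsim\kappa\,d^{7/44}\ge\kappa^{9/2},
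$$

so both bounds are of order $\Psi$. ∎
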